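\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath}
\usepackage{dsfont}
\usepackage{booktabs}
\usepackage{cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Id}{\mathds{I}}
\newcommand{\one}{\mathds{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Inc}{\mathcal{B}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\herm}{\mathsf{H}}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}

\begin{document}

\title{Distributed control of DC grids:\\ a short proof of closed-loop stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the stability theorem of Cucuzzella
\emph{et al.} for a Direct Current (DC) grid of prosumers under distributed
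primal-dual control. As in that theorem, the grid is linear, the costs are
quadratic and no inequality constraints are imposed. Firstly, we write the
closed loop as one affine system with skew-symmetric coupling and diagonal
damping. Secondly, for positive cost weights, one identity and three
substitutions exclude every eigenvalue with non-negative real part. Existence,
uniqueness and global exponential stability of the equilibrium follow together,
with no appeal to an invariance principle or to convex duality. Thirdly, one
more identity extends the result to all non-negative cost weights.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{slanded} DC grids have to balance supply and demand with the
resources of their own prosumers, who may differ in the amount of load control
they accept. Cucuzzella \emph{et al.} \cite{source} encode these preferences in
a welfare problem and connect its primal-dual dynamics to the grid. Their main
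result \cite[Proposition~3]{source} is that the closed loop converges to its
operating point, provided that one exists. Their proof also shows that, in the
limit, the physical currents and voltages equal the controller's copies of them.

That proof has several layers. The grid and the controller are each extended
with input integrators and shown to be passive, using storage functions that
are quadratic in the velocities (see also \cite{krasovskii}). LaSalle's
invariance principle is then applied to each subsystem and to their
interconnection. Steady states are treated separately, through strict
convexity, the Karush-Kuhn-Tucker conditions and explicit network formulas.
We know of no shorter published proof of this theorem.

In the related literature, Stegink \emph{et al.} \cite{stegink} analyze
Alternating Current grids coupled to primal-dual controllers by shifting the
energy to an equilibrium and applying the invariance principle. Gernandt and
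Schaller \cite{gernandt} study such interconnections in an infinite-dimensional
setting. Qu and Li \cite{quli} obtain exponential stability of primal-dual
dynamics without a plant, for smooth strongly convex costs and full-rank
constraints, from a Lyapunov function with cross terms.

Since the closed loop of \cite{source} is affine, a more elementary tool is
available: a linear dissipative system is asymptotically stable if the damping
acts on every eigenvector. This classical test, of Popov-Belevitch-Hautus type,
is recalled in \cite[Proposition~2.6]{aam}. It also underlies the positive
stability of generalized saddle point matrices \cite[Section~3.4]{bgl}, and our
argument for positive weights follows the proof of that fact. We claim no
novelty for the test, and we do not invoke these results, since the direct
calculation takes only a few lines. The note contributes the following:
\begin{itemize}
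\item[(1)] For positive cost weights, which is the strictly convex case
analyzed in \cite{source}, we prove the stability theorem by a single
eigenvector calculation.
\item[(2)] The same calculation shows that the closed-loop equations have
exactly one equilibrium and that the convergence is exponential.
\item[(3)] We show that these conclusions persist when some or all of the three
cost weights are zero.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:pf} recall the grid and the welfare
problem. Section~\ref{sec:controller} contains the controller and the proof of
the theorem. Section~\ref{sec:zero} treats vanishing weights, and
Section~\ref{sec:conclusions} concludes.

{\bf Notation}. We write $\Id$, $\one$ and $\zero$ for an identity matrix, a
vector of ones and a zero vector. The operator $\col$ stacks vectors and
$\diag$ builds a (block) diagonal matrix. The conjugate transpose of $z$ is
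$z^\herm$. Following \cite{source}, a star marks a controller variable and a
bar marks a steady-state value; neither denotes conjugation. A square matrix
$A$ is Hurwitz if all its eigenvalues have negative real part. In that case,
by the Jordan form, $\|e^{At}\|\le\kappa e^{-\sigma t}$ for some
$\kappa,\sigma>0$ and all $t\ge0$. This is the only fact from stability theory
that we use.

\section{DC Smart Grid}
\label{sec:model}
The network has $n$ prosumers and $m$ resistive-inductive lines, and
$\Inc\in\R^{n\times m}$ is its incidence matrix. With the symbols of
Table~\ref{tab:symbols}, the model of \cite{source} reads
\begin{subequations}\label{eq:plant}
\begin{align}
L_s\dot I_s &= -R_sI_s-V+u_s\\
L\dot I &= -RI-\Inc^\top V\\
C\dot V &= I_s+\Inc I-I_lu_l.
\end{align}
\end{subequations}
The constant matrices $L_s,L,C,R_s,R,I_l$ are diagonal and positive definite.
Hence the Laplacian $\Lap:=\Inc R^{-1}\Inc^\top$ is symmetric and positive
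semidefinite.

\begin{table}[t]
\centering
\caption{Grid variables and parameters}\label{tab:symbols}
\begin{tabular}{cl}
\toprule
{\bf Symbol} & {\bf Meaning}\\
\midrule
$I_s,V\in\R^n$ & Source currents, node voltages\\
$I\in\R^m$ & Line currents\\
$u_s,u_l\in\R^n$ & Source voltages, served fractions of demand\\
$R_s,L_s,C$ & Filter resistances, inductances, capacitances\\
$R,L$ & Line resistances, inductances\\
$I_l$ & Current demands\\
\bottomrule
\end{tabular}
\end{table}

We need one property of the network: without inputs, its steady-state
equations have only the zero solution.

\begin{lemma}{\bf (Unforced network)}.\label{lemma:network}
If $j,v\in\Cx^n$ satisfy $R_sj+v=\zero$ and $j=\Lap v$, then $j=v=\zero$.
\end{lemma}
\begin{IEEEproof}
We have $0=j^\herm(R_sj+v)=j^\herm R_sj+v^\herm\Lap v$, and both terms are
non-negative. Thus $j=\zero$ and $v=-R_sj=\zero$.
\end{IEEEproof}

\section{Problem Formulation}
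\label{sec:pf}
This section recalls the problem from which the controller is derived. It
serves only to introduce the parameters.

\subsection{Cost and utility}
Prosumer $i$ has a capacity coefficient $\pi_{ci}>0$ and a flexibility
coefficient $\pi_{ui}>0$. Collect them in diagonal matrices $\Pi_c$ and
$\Pi_u$, and set $Q:=I_l\Pi_u^{-1}I_l$. The utility of consumption minus the
cost of generation is
\begin{equation*}
W(u_l,I_s):=-\tfrac12(\one-u_l)^\top Q(\one-u_l)
-\tfrac12I_s^\top\Pi_c^{-1}I_s.
\end{equation*}

\subsection{Welfare problem}
\begin{assumption}{\bf (Voltage reference)}.\label{ass:Vd}
A constant vector $V_d\in\R^n$ of desired voltages is given.
\end{assumption}

In \cite{source} the entries of $V_d$ are positive. Their signs play no role
here.

\begin{objective}{\bf (Welfare problem of \cite{source})}.\label{obj:1}
Given weights $\alpha,\beta,\gamma\ge0$, minimize
\begin{equation*}
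-\alpha W(u_l^\ast,I_s^\ast)+\frac\beta2\|u_s^\ast\|^2
+\frac\gamma2\|V^\ast-V_d\|^2
\end{equation*}
subject to $u_s^\ast-R_sI_s^\ast-V^\ast=\zero$ and
$-I_lu_l^\ast+I_s^\ast-\Lap V^\ast=\zero$.
\end{objective}

The analysis in \cite{source} uses strict convexity of this cost, i.e.,
$\alpha,\beta,\gamma>0$. Bounds on voltages and loads are discussed there too,
but they are excluded from the stability theorem, and we do not consider them.

\section{Distributed Primal-dual Controller}
\label{sec:controller}
The controller of \cite{source} runs the primal-dual dynamics of
Objective~\ref{obj:1}, with multipliers $\lambda_a,\lambda_b\in\R^n$. It applies
$u_s=u_s^\ast$ and $u_l=u_l^\ast$ to \eqref{eq:plant} and receives $-I_s$ and
$I_lV$ in return. The closed loop is
\begin{subequations}\label{eq:cl}
\begin{align}
L_s\dot I_s &= -R_sI_s-V+u_s^\ast \label{cl:a}\\
L\dot I &= -RI-\Inc^\top V \label{cl:b}\\
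C\dot V &= I_s+\Inc I-I_lu_l^\ast \label{cl:c}\\
\tau_s\dot u_s^\ast &= -\beta u_s^\ast-I_s-\lambda_a \label{cl:d}\\
\tau_l\dot u_l^\ast &= -\alpha Q(u_l^\ast-\one)+I_lV+I_l\lambda_b \label{cl:e}\\
\tau_I\dot I_s^\ast &= -\alpha\Pi_c^{-1}I_s^\ast+R_s\lambda_a-\lambda_b \label{cl:f}\\
\tau_V\dot V^\ast &= -\gamma(V^\ast-V_d)+\lambda_a+\Lap\lambda_b \label{cl:g}\\
\tau_a\dot\lambda_a &= u_s^\ast-R_sI_s^\ast-V^\ast \label{cl:h}\\
\tau_b\dot\lambda_b &= -I_lu_l^\ast+I_s^\ast-\Lap V^\ast. \label{cl:i}
\end{align}
\end{subequations}
The gains $\tau_s,\dots,\tau_b$ are positive definite diagonal $n\times n$
matrices; a positive scalar gain is read as a multiple of $\Id$.

Let $z:=\col(I_s,I,V,u_s^\ast,u_l^\ast,I_s^\ast,V^\ast,\lambda_a,\lambda_b)$.
Reading off the coefficients of \eqref{eq:cl} gives
\begin{equation}\label{eq:affine}
M\dot z=(J-D)z+b,
\end{equation}
where
\begin{align*}
M&:=\diag(L_s,L,C,\tau_s,\tau_l,\tau_I,\tau_V,\tau_a,\tau_b),\\
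D&:=\diag(R_s,R,0,\beta\Id,\alpha Q,\alpha\Pi_c^{-1},\gamma\Id,0,0),\\
b&:=\col(\zero,\zero,\zero,\zero,\alpha Q\one,\zero,\gamma V_d,\zero,\zero),
\end{align*}
and
\begin{equation*}
J:=\left[\begin{smallmatrix}
0&0&-\Id&\Id&0&0&0&0&0\\[2pt]
0&0&-\Inc^\top&0&0&0&0&0&0\\[2pt]
\Id&\Inc&0&0&-I_l&0&0&0&0\\[2pt]
-\Id&0&0&0&0&0&0&-\Id&0\\[2pt]
0&0&I_l&0&0&0&0&0&I_l\\[2pt]
0&0&0&0&0&0&0&R_s&-\Id\\[2pt]
0&0&0&0&0&0&0&\Id&\Lap\\[2pt]
0&0&0&\Id&0&-R_s&-\Id&0&0\\[2pt]
0&0&0&0&-I_l&\Id&-\Lap&0&0
\end{smallmatrix}\right].
\end{equation*}
The matrix $J$ is real and skew-symmetric. The matrices $M$ and $D$ are
diagonal, with positive and non-negative diagonal entries, respectively.

We are ready to prove the theorem.

\begin{proposition}{\bf (Stability)}.\label{prop:main}
Let Assumption~\ref{ass:Vd} hold and let $\alpha,\beta,\gamma>0$. Then:
\begin{itemize}
\item[(a)] System \eqref{eq:cl} has exactly one equilibrium
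$\overline z\in\R^{8n+m}$. There are $\kappa,\sigma>0$ such that every solution
satisfies
\begin{equation*}
\|z(t)-\overline z\|\le\kappa e^{-\sigma t}\|z(0)-\overline z\|,\qquad t\ge0.
\end{equation*}
\item[(b)] At this equilibrium, $\overline I_s=\overline I_s^\ast$,
$\overline V=\overline V^\ast$ and
$\overline I=-R^{-1}\Inc^\top\overline V^\ast$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Let a complex vector $z$, with blocks named as above, satisfy $sMz=(J-D)z$ for
some $s$ with $\re s\ge0$. Since $\re(z^\herm Jz)=0$,
\begin{equation}\label{eq:balance}
0\le(\re s)\,z^\herm Mz=-z^\herm Dz\le0.
\end{equation}
Hence $Dz=\zero$, so that $I_s,I,u_s^\ast,u_l^\ast,I_s^\ast,V^\ast$ all vanish.
Block rows 1, 4 and 6 of $sMz=(J-D)z$ now read
\begin{equation*}
\zero=-V,\qquad \zero=-\lambda_a,\qquad \zero=R_s\lambda_a-\lambda_b.
\end{equation*}
Thus $z=\zero$, and $A:=M^{-1}(J-D)$ is Hurwitz. In particular $J-D$ is
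invertible, so $\overline z=(D-J)^{-1}b$ is the only equilibrium, and
$z(t)-\overline z=e^{At}(z(0)-\overline z)$ proves part~(a).

For part (b), equation \eqref{cl:b} gives
$\overline I=-R^{-1}\Inc^\top\overline V$. Put
$j:=\overline I_s-\overline I_s^\ast$ and $v:=\overline V-\overline V^\ast$.
Subtracting \eqref{cl:a} from \eqref{cl:h} gives $R_sj+v=\zero$, and
subtracting \eqref{cl:i} from \eqref{cl:c} gives $j=\Lap v$. By
Lemma~\ref{lemma:network}, $j=v=\zero$.
\end{IEEEproof}

\begin{remark}{\bf (The original statement)}.\label{rm:original}
In \cite{source}, $E_{cl}$ is the set of equilibria of \eqref{eq:cl} that lie
in a given set $\mathcal X\times\mathcal X_c\subseteq\R^{8n+m}$. The theorem
there assumes $E_{cl}\neq\emptyset$ and asserts stabilization to the operating
point in $E_{cl}$. By part (a), this assumption forces
$E_{cl}=\{\overline z\}$, and the theorem follows in full. If
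$\mathcal X\times\mathcal X_c$ is the whole space, the assumption holds
automatically. As in \cite[Remark~3]{source}, the limit need not minimize the
cost in Objective~\ref{obj:1} itself, because the signals $-I_s$ and $I_lV$
shift the optimality conditions.
\end{remark}

\begin{remark}{\bf (What is kept and what is saved)}.
The cancellation in \eqref{eq:balance} reflects the power-conserving design of
\cite{source}, and the invariance arguments there likewise recover the undamped
variables from the damped ones. The saving comes from doing this on an
eigenvector instead of a trajectory. In our notation the storage function of
\cite{source} is $\frac12\dot z^\top M\dot z$. LaSalle's principle requires
bounded trajectories, and the sublevel sets of this function are bounded only
if $J-D$ is invertible. The shifted energy
$\frac12(z-\overline z)^\top M(z-\overline z)$, in the style of \cite{stegink},
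requires an equilibrium to begin with. Either route therefore needs a
preliminary step and then an invariance argument. Above, the preliminary step
is the case $s=0$ of the same calculation, and no invariant sets occur.
\end{remark}

\section{Vanishing Weights}
\label{sec:zero}
The welfare problem is posed in \cite{source} with non-negative weights,
although its analysis uses positive ones. We now cover the remaining cases.
Nothing in Section~\ref{sec:controller} depends on this extension.

\begin{proposition}{\bf (Non-negative weights)}.\label{prop:zero}
Let Assumption~\ref{ass:Vd} hold. Parts (a) and (b) of
Proposition~\ref{prop:main} are valid for all $\alpha,\beta,\gamma\ge0$.
\end{proposition}
\begin{IEEEproof}
Positivity of the weights was used only to show that $A$ is Hurwitz. Suppose
that $sMz=(J-D)z$ with $z\neq\zero$ and $\re s\ge0$. By \eqref{eq:balance},
$\re s=0$ and $Dz=\zero$. Hence $s^2$ is real, $I_s=\zero$, $I=\zero$ and
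$sMz=Jz$. The first six block rows of the last equation give, in turn,
\begin{equation}\label{eq:rows}
\begin{aligned}
u_s^\ast&=V, & \Inc^\top V&=\zero,\\
I_lu_l^\ast&=-sCV, & \lambda_a&=-s\tau_sV,\\
\lambda_b&=-KV, & s\tau_II_s^\ast&=(K-sR_s\tau_s)V,
\end{aligned}
\end{equation}
where $K:=\Id+s^2\tau_lI_l^{-2}C$ is real and diagonal. Row 9 becomes
$-s\tau_bKV=sCV+I_s^\ast-\Lap V^\ast$. Multiply it on the left by $sV^\herm$,
substitute $sI_s^\ast$ from \eqref{eq:rows}, and use
$V^\herm\Lap=(\Inc^\top V)^\herm R^{-1}\Inc^\top=\zero^\top$. This yields
\begin{equation*}
s\,V^\herm\tau_I^{-1}R_s\tau_sV
=V^\herm\big[(\tau_I^{-1}+s^2\tau_b)K+s^2C\big]V.
\end{equation*}
The left side is purely imaginary and the right side is real, so both are zero.
If $s\neq0$, the left side forces $V=\zero$. If $s=0$, the right side equals
$V^\herm\tau_I^{-1}V$, and again $V=\zero$.

By \eqref{eq:rows}, $u_s^\ast,u_l^\ast,\lambda_a,\lambda_b$ vanish as well.
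Rows 8 and 9 reduce to $R_sI_s^\ast+V^\ast=\zero$ and $I_s^\ast=\Lap V^\ast$,
so $I_s^\ast=V^\ast=\zero$ by Lemma~\ref{lemma:network}. Thus $z=\zero$, a
contradiction.
\end{IEEEproof}

In particular, when $\alpha=\beta=\gamma=0$ the controller is lossless, and the
resistances of the grid alone damp the whole closed loop.

\section{Conclusions and Future Research}
\label{sec:conclusions}
The stability theorem of \cite{source} follows from the power balance of a
single eigenvector. For the linear grid with quadratic costs and no inequality
constraints, the closed loop has a unique equilibrium, which is globally
exponentially stable for all positive gains and all non-negative weights.

The argument relies on the closed loop being affine. It does not give global
results for constant power loads, general convex costs or projected dynamics,
for which passivity remains a natural tool. It also gives no explicit decay
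rate. A bound on $\sigma$ in terms of the network and the prosumers'
flexibility coefficients would be useful for tuning the controller.

\end{document}
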